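\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Sample Complexity of Lipschitz-Regularized $f$-Divergences:\\ A Finite Symmetry Can Change the Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

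\begin{abstract}
We determine the rate at which a Lipschitz-regularized $f$-divergence can be estimated under a compact group of isometries. The result covers every differentiable, strictly convex $f$, every compact orbit space that is regular of dimension $d>2$, and every Lipschitz constant $L$ except one critical value. If $L$ times the diameter of the orbit space is below $f'(\infty)-f'(1)$, the rate is that of the Wasserstein-1 metric. Above this threshold, the rate in the size $n$ of the second sample is slower: it is $n^{-1/(d+1)}$ for the Jensen--Shannon divergence and $n^{-1/(d+1/(1-\alpha))}$ for $\alpha$-divergences with $\alpha<1$. These orders are exact for the worst-case error of the plug-in estimator and for the minimax generalization gap. They are minimax up to a logarithmic factor for estimating a single value. Since symmetry can shrink the diameter, a group of order two can change the minimax exponent. We also find the threshold for data augmentation. When $f'(\infty)<\infty$ it can differ from the threshold for invariant discriminators, and the two generalization gaps then converge at different rates.
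\end{abstract}

\section{Introduction}

Divergences estimated from samples serve as test statistics and as the losses of generative adversarial networks (GANs). One widely studied family is obtained by restricting the variational formula for an $f$-divergence to $L$-Lipschitz test functions, or discriminators \cite{DM,BDKPR,Terjek}. These \emph{Lipschitz-regularized $f$-divergences} interpolate between $f$-divergences and the Wasserstein-1 metric, and they remain finite on empirical measures.

Chen, Katsoulakis, Rey-Bellet and Zhu \cite{CKRZ} asked how much a known symmetry of the data helps in estimating such quantities. For the Wasserstein-1 metric and the regularized $\alpha$-divergences with $\alpha>1$, their upper bounds show two effects. A finite group $\Sigma$ multiplies the sample size by $|\Sigma|$, and a continuous group lowers the dimension. Both come from the covering numbers of the orbit space. In this picture a finite group never changes an exponent, and $f$ affects only constants.

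The aim of this paper is to find the true rates for general $f$. They reveal a third effect, which acts through the \emph{diameter} $\Delta$ of the orbit space. Let $f$ be differentiable and strictly convex, put $a=f'(\infty)-f'(1)$, and suppose that the orbit space is regular of dimension $d>2$ (Assumption~\ref{ass:dim}). Theorem~\ref{thm:inv} shows that the worst-case error from $n$ samples of each distribution is $n^{-1/d}$ when $L\Delta<a$. When $L\Delta>a$, it is a slower rate given explicitly by the tail of $f$. The order is exact for the plug-in estimator, and no estimator improves on it by more than a factor $(\log n)^{1/d}$. Passing to a finite quotient can therefore move a problem from the slow phase to the fast one. For the Kullback--Leibler (KL) divergence, where $a=\infty$, the diameter instead governs the exponential growth of the sample complexity in $L$ (Corollary~\ref{cor:KL}).

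The same mechanism distinguishes two ways of using symmetry in a GAN: augmenting the data, and making the discriminator invariant. Theorem~\ref{thm:aug} shows that the generalization gap under augmentation has its own threshold, in which the minimum over the group that defines the orbit distance is replaced by a mean. For the squared Hellinger divergence on $[-1,1]^3$ with the symmetry $x\mapsto-x$, the minimax gap is as follows (Example~\ref{ex:cube}).
\begin{center}
\begin{tabular}{l|cc}
 & order $n^{-1/3}$ & order $n^{-1/5}$\\ \hline
no symmetry & $L^2<1/3$ & $L^2>1/3$\\
data augmentation & $L^2<3/4$ & $L^2>3/4$\\
invariant discriminator & $L^2<4/5$ & $L^2>4/5$
\end{tabular}
\end{center}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:background} sets up the problem. Section~\ref{sec:results} gives the results with proof sketches and examples. Section~\ref{sec:conclusion} lists what remains open, and Section~\ref{sec:proofs} contains the proofs.

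\section{Related work}\label{sec:related}

\textbf{Estimation of regularized divergences.}
Upper bounds for $\alpha>1$ were proved in \cite{CKRZ} and extended to unbounded domains in \cite{CGKRZ}. Birrell \cite{Birrell} proved upper bounds for general $f$ and general discriminators. In our notation, he assumes that the discriminators take values in an interval shorter than $a$, which confines the problem to the fast phase. We know of no earlier rate in the slow phase. For the Wasserstein-1 metric, Niles-Weed and Rigollet \cite{NWR} proved the lower bound $(n\log n)^{-1/d}$. Regions of small probability are known to obstruct the estimation of the KL divergence \cite{MS} and of a single distributionally robust expectation \cite{Li}. Our hard instances also rely on such regions.

\textbf{Group symmetry.}
The reduction to invariant test functions is due to Birrell et al.\ \cite{SPGAN}. Its statistical gain was bounded in \cite{CKRZ}, on manifolds by Tahmasebi and Jegelka \cite{TJ}, and for Wasserstein GANs in \cite{CKRZ2}. In these bounds a finite group contributes a factor independent of the sample size. Data augmentation is analyzed as variance reduction in \cite{CDL} and by Fourier methods in \cite{TWJ}.

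\textbf{Techniques.}
Our upper bound adapts the multiscale argument for empirical transport \cite{Dudley,WB}, using one-sided approximations as in bracketing. The lower bound for a single value uses Poissonization and moment matching, following Wu and Yang \cite{WY} and \cite{NWR}. We prove the versions that we need.

\section{Background and motivation}\label{sec:background}

\subsection{Lipschitz-regularized $f$-divergences}

Let $(\CX,\rho)$ be a compact metric space and $\CP(\CX)$ its set of Borel probability measures. We write $P\gamma=\int\gamma\,dP$. Throughout, $f:(0,\infty)\to\R$ is differentiable and strictly convex, $f(1)=0$, and $f(0)=f(0+)$. Adding a multiple of $x-1$ to $f$ does not change the divergence, so we normalize $f'(1)=0$. Put
\[
a=f'(\infty)\in(0,\infty],\qquad \phi(t)=\sup_{x\ge0}\{tx-f(x)\},\qquad \psi(t)=\phi'(t)\quad(t<a),
\]
and set $\psi(t)=\infty$ for $t\ge a$. For $t<a$ the supremum is attained at $x=\psi(t)$. Thus $\psi$ is the inverse of $f'$ on $(f'(0+),a)$ and vanishes below this interval. It is a continuous nondecreasing map $\R\to[0,\infty]$ with $\psi(0)=1$. From $t\le\phi(t)=t\psi(t)-f(\psi(t))$ and $f\ge0$ we get
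\begin{equation}\label{eq:growth}
|\phi(t)|\le|t|(1+\psi(t)),\qquad 0\le f(\psi(t))\le|t|(1+\psi(t)).
\end{equation}

Let $\Lip_L(\CX)$ be the set of $L$-Lipschitz functions. The regularized divergence is
\begin{equation}\label{eq:def}
D(P\|Q)=\sup_{\gamma\in\Lip_L(\CX),\ \gamma<a}\{P\gamma-Q\phi(\gamma)\}
=\sup_{\gamma\in\Lip_L(\CX)}\{P\gamma-\Lambda_Q(\gamma)\},
\end{equation}
where $\Lambda_Q(\gamma)=\inf\{\nu+Q\phi(\gamma-\nu):\nu>\max\gamma-a\}$. The constraint $\gamma<a$ keeps the discriminator in the domain of $\phi$, as in \cite{fGAN,Terjek}. Remark~\ref{rem:convention} explains what happens without it.

For $f_\alpha(x)=\frac{x^\alpha-1-\alpha(x-1)}{\alpha(\alpha-1)}$, defined by continuity at $\alpha=0,1$, we have $a=\infty$ when $\alpha\ge1$. When $\alpha<1$,
\begin{equation}\label{eq:alpha}
a=\beta:=\frac1{1-\alpha},\qquad \psi(a-s)=(\beta/s)^\beta\quad(s>0).
\end{equation}
This includes the squared Hellinger divergence ($\beta=2$) and the reverse KL divergence ($\beta=1$). For the Jensen--Shannon divergence, $f(x)=x\log x-(1+x)\log\frac{1+x}2$, we have $a=\log2$ and $\psi(a-s)=1/(e^s-1)$.

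\subsection{Divergences under group symmetry}

Let a compact group $\Sigma$, with Haar probability measure $d\sigma$, act continuously on $\CX$ by isometries. The orbit space $\CY=\CX/\Sigma$ carries the metric $\rho(\Sigma x,\Sigma x')=\min_\sigma\rho(x,\sigma x')$. We put $\Delta=\diam\CY$ and assume $\Delta>0$. Let $\mu_y$ be the invariant probability measure on the orbit $y$, let $\CP_\Sigma(\CX)$ be the set of invariant distributions, and let $S^\Sigma P=\int\sigma_*P\,d\sigma$. An invariant distribution is a mixture of the $\mu_y$, and we identify it with its image on $\CY$.

Let $D^\Sigma$ denote \eqref{eq:def} with $\gamma$ restricted to invariant functions. This is the divergence \eqref{eq:def} computed on $\CY$. Averaging $\gamma$ over $\Sigma$ and applying Jensen's inequality gives the identity of \cite{SPGAN},
\begin{equation}\label{eq:quotient}
D^\Sigma(P\|Q)=D(S^\Sigma P\|S^\Sigma Q).
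\end{equation}

\subsection{Empirical estimation and minimax risks}

Let $P_m,Q_n$ be the empirical measures of independent i.i.d.\ samples from $P$ and $Q$. The problem studied in \cite{CKRZ} has the minimax risk
\[
\CR_{m,n}=\inf_{\widehat D}\ \sup_{P,Q\in\CP_\Sigma(\CX)}\E\,|\widehat D-D(P\|Q)|,
\]
where $\widehat D$ is any function of the two samples.

In generative modeling, $P$ is selected after the data from $Q$ have been seen. One then needs an estimate $\widehat D(\cdot)$ of the whole objective, built from the $n$ data points. We define the minimax \emph{generalization gaps}
\begin{align*}
\CG_n^{\rm inv}&=\inf_{\widehat D(\cdot)}\ \sup_{Q\in\CP_\Sigma(\CX)}\E\sup_{P\in\CP_\Sigma(\CX)}|\widehat D(P)-D(P\|Q)|,\\
\CG_n^{\rm aug}&=\inf_{\widehat D(\cdot)}\ \sup_{Q\in\CP_\Sigma(\CX)}\E\sup_{P\in\CP(\CX)}|\widehat D(P)-D(P\|Q)|.
\end{align*}
By \eqref{eq:quotient}, the first is also the gap for the objective $D^\Sigma(\cdot\|Q)$ of an invariant discriminator, over arbitrary generators. Its natural estimate is $D^\Sigma(P\|Q_n)$. In the second, neither the generator nor the discriminator is constrained, and the natural estimate is $D(P\|S^\Sigma Q_n)$, that is, full data augmentation. The two objectives agree on invariant $P$.

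\subsection{Further notation and assumptions}

Let $\CN(Z,\delta)$ be the least number of closed $\delta$-balls with centers in $Z$ that cover $Z$. We write $B(y,b)$ for a closed ball.

\begin{assumption}\label{ass:dim}
There are $d>2$, $A\ge1$ and $v>0$ such that, for all $y\in\CY$ and $0<b\le1$,
\[
\limsup_{\delta\to0}\delta^d\CN(\CY,\delta)\le Av,\qquad
\liminf_{\delta\to0}\delta^d\CN(B(y,b),\delta)\ge A^{-1}vb^d .
\]
\end{assumption}

Suppose that a finite group acts faithfully on a convex body, or on a compact connected Riemannian manifold, of dimension $d\ge3$. Then the assumption holds with $v=1/|\Sigma|$ and with $A$ depending only on $\CX$. This follows by comparing volumes: a $\delta$-ball of $\CY$ lifts to at most $|\Sigma|$ balls of $\CX$, and to exactly $|\Sigma|$ disjoint balls outside a set whose volume vanishes with $\delta$. For a compact Lie group acting on such a manifold, $d$ is the codimension of a principal orbit, which we require to exceed $2$.

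\begin{definition}\label{def:rate}
The \emph{fast rate} is $\eps_0(t)=t^{-1/d}$. If $a<\infty$, the \emph{slow rate} $\eps_f(t)$ is the unique positive solution of
\[
\psi(a-\eps)=t\,\eps^d .
\]
\end{definition}

As $t\to\infty$, $\eps_f(t)$ decreases to $0$, while $t^{1/d}\eps_f(t)$ is nondecreasing and tends to $\infty$. So the slow rate is always strictly slower, and both rates satisfy $\eps(Kt)\ge K^{-1/d}\eps(t)$ for $K\ge1$. By \eqref{eq:alpha}, $\eps_f(t)\asymp t^{-1/(d+\beta)}$ for $\alpha<1$. For the Jensen--Shannon divergence, $\eps_f(t)\asymp t^{-1/(d+1)}$.

\section{Sample complexity under group invariance}\label{sec:results}

\subsection{Invariant discriminators}

\begin{theorem}[The diameter selects the rate]\label{thm:inv}
Suppose that Assumption~\ref{ass:dim} holds and $L\Delta\ne a$. Put $\eps=\eps_0$ if $L\Delta<a$, and $\eps=\eps_f$ if $L\Delta>a$. For all sufficiently large $m$ and $n$:

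1) the plug-in estimator satisfies
\[
\sup_{P,Q\in\CP_\Sigma(\CX)}\E\,|D^\Sigma(P_m\|Q_n)-D(P\|Q)|\asymp\Big(\frac vm\Big)^{1/d}+\eps\Big(\frac nv\Big);
\]

2) no estimator improves on this by more than a logarithmic factor:
\[
\CR_{m,n}\gtrsim\Big(\frac v{m\log m}\Big)^{1/d}+\eps\Big(\frac{n\log n}v\Big);
\]

3) $\CG_n^{\rm inv}\asymp\eps(n/v)$, and $D^\Sigma(\cdot\|Q_n)$ attains this order.

The implied constants depend only on $f,L,d,A,\CX$ and a lower bound for $|L\Delta-a|$. How large $m,n$ must be may also depend on $\Sigma$.
\end{theorem}

For a finite group with $v=1/|\Sigma|$, and $\alpha<1$, the rate in 1) is thus
\[
(|\Sigma|m)^{-1/d}+
\begin{cases}
(|\Sigma|n)^{-1/d},&L\Delta<\beta,\\
(|\Sigma|n)^{-1/(d+\beta)},&L\Delta>\beta.
\end{cases}
\]

\textit{Sketch of the proof.}
A discriminator $\gamma$ reweights $Q$ by the factor $\psi(\gamma)$, and after the best shift these weights average to at most one. Hence $\gamma\le0$ somewhere, and $\gamma\le L\Delta$ everywhere. If $L\Delta<a$, the weights are bounded. If $L\Delta>a$, then $\gamma$ can be negative on most of the mass of $Q$ and equal to $a-\eps$ on a distant ball. That ball matters as much as the rest of the space, although its mass may be only about $1/\psi(a-\eps)$. Resolving it at scale $\eps$ requires $v\eps^{-d}$ samples inside it, and so $v\eps^{-d}\psi(a-\eps)$ samples in total. For the upper bound we approximate $\gamma$ from below at every scale, which keeps the approximations away from the singularity of $\phi$ and preserves the constraint on the weights.

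\begin{remark}
It is suggested in \cite[Section 4.2]{CKRZ} that $0<\alpha<1$ can be handled like $\alpha>1$. Theorem~\ref{thm:inv} confirms this when $L\Delta<\beta$. When $L\Delta>\beta$, no estimator achieves $n^{-1/(d+s)}$ uniformly for any $s<\beta$. The proof gives the lower bound with probability at least $1/3$, so it also excludes high-probability bounds. The slow rate cannot be seen in experiments with $P=Q$, because $D$ is at most $L$ times the Wasserstein-1 metric.
\end{remark}

\begin{remark}\label{rem:convention}
One can drop the constraint $\gamma<a$ and let $\phi=\infty$ on $(a,\infty)$, as in \cite{CKRZ}. For invariant distributions this changes nothing if $L\Delta<a$ or if $Q$ has full support. If $L\Delta>a$, the resulting quantity has no uniformly consistent estimator. To see this, take orbits $y,y'$ at distance $\Delta$, $P=\mu_y$ and $Q=q\mu_y+(1-q)\mu_{y'}$. The value at $q=0$ is $L\Delta$. For every $q>0$ it is at most $\sup_{s\le a}\{s-\phi(s-L\Delta)\}=a-\phi(a-L\Delta)<L\Delta$. No finite sample distinguishes $q=0$ from sufficiently small $q$.
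\end{remark}

\subsection{Data augmentation}

Define the \emph{effective diameter} of the action by
\begin{equation}\label{eq:h}
h=\sup\Big\{t\in\R:\ \int_\Sigma\psi\big(t-L\rho(x,\sigma x')\big)\,d\sigma\le1\ \text{ for some }x,x'\in\CX\Big\}.
\end{equation}
Since $\psi(t)\le1$ exactly when $t\le0$, we have $L\Delta\le h\le L\diam\CX$.

\begin{theorem}[The threshold for augmentation]\label{thm:aug}
Suppose that Assumption~\ref{ass:dim} holds and $h\ne a$. Put $\eps=\eps_0$ if $h<a$, and $\eps=\eps_f$ if $h>a$. For all sufficiently large $n$,
\[
\CG_n^{\rm aug}\asymp\eps(n/v),
\]
and $D(\cdot\|S^\Sigma Q_n)$ attains this order. The constants depend only on $f,L,d,A,\CX$ and a lower bound for $|h-a|$.

If $\Sigma$ is finite, there is also a single known $P$, depending on $n$, such that every estimator of $D(P\|Q)$ has expected error at least $c\,\eps(n\log n/v)$ for some invariant $Q$. Here $c>0$ may depend on $|\Sigma|$ as well.
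\end{theorem}

When $L\Delta<a<h$, the objective of an invariant discriminator is thus learned at the fast rate. The unconstrained objective is learned at the slow rate, whether by augmentation or by any other use of the symmetry of the data.

For finite $\Sigma$, let $F(t)$ be the minimum over $x,x'$ of the integral in \eqref{eq:h}. It is nondecreasing and continuous with values in $[0,\infty]$. Hence, for $a<\infty$,
\begin{equation}\label{eq:F}
F(a)<1\ \Rightarrow\ h>a,\qquad F(a)>1\ \Rightarrow\ h<a .
\end{equation}
For $\alpha<1$, \eqref{eq:alpha} gives $F(a)=(\beta/(L\Delta_\beta))^\beta$, where
\[
\Delta_\beta=\max_{x,x'\in\CX}\Big(\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}\rho(x,\sigma x')^{-\beta}\Big)^{-1/\beta}.
\]
The critical values of $L$ are therefore $\beta/\diam\CX$ without symmetry, $\beta/\Delta_\beta$ with augmentation, and $\beta/\Delta$ with an invariant discriminator. They come from the maximum, a power mean, and the minimum of $\rho(x,\sigma x')$ over the group.

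\begin{example}[A group of order two]\label{ex:cube}
Let $\CX=[-1,1]^3$, $\Sigma=\{\pm I\}$ and $\beta=2$. Put $s=|x|^2+|x'|^2$, $p_i=x_ix_i'$ and $p=\sum_ip_i$, so that $|x\pm x'|^2=s\pm2p$. We have $x_i^2+x_i'^2\le1+p_i^2$. Also $\sum_{i<j}p_ip_j\ge-1$, since this multilinear function is minimized at a vertex of the cube. Hence $s\le\min\{6,5+p^2\}$, which gives
\[
\min_\pm|x\pm x'|^2=s-2|p|\le5,\qquad
\frac{2}{|x+x'|^{-2}+|x-x'|^{-2}}=s-\frac{4p^2}s\le s-\frac23(s-5)\le\frac{16}3 .
\]
With $x=(1,1,1)$, these bounds are attained at $x'=(1,-1,0)$ and $x'=(1,-1,1)$ respectively. So $\Delta^2=5$, $\Delta_2^2=16/3$ and $(\diam\CX)^2=12$, which gives the table in the introduction. For $1/3<L^2<4/5$, Theorem~\ref{thm:inv} also gives $\CR_{n,n}\lesssim n^{-1/3}$ with the symmetry and $\CR_{n,n}\gtrsim(n\log n)^{-1/5}$ without it.
\end{example}

\begin{example}[The thresholds can be arbitrarily far apart]
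Let $\CX=(\R/\mathbb Z)^d$ with $d\ge3$, and let $\beta<d$, so that $I=\int\rho(x,0)^{-\beta}dx$ is finite. Averaging over $x$ shows that $\Delta_\beta\ge I^{-1/\beta}$ for every finite group of isometries. If $L>\beta I^{1/\beta}$, augmentation by any finite group therefore has the slow rate. Translations by a grid of mesh $1/k$ give $\Delta=\sqrt d/(2k)$, so an invariant discriminator has the fast rate as soon as $k>L\sqrt d/(2\beta)$.
\end{example}

These separations are possible exactly when $f$ has finite slope at infinity.

\begin{corollary}\label{cor:dichotomy}
Let $\CX=(\R/\mathbb Z)^d$ with $d\ge3$. If $a=\infty$, then $\CG_n^{\rm inv}\asymp\CG_n^{\rm aug}\asymp n^{-1/d}$ for every $L$ and every finite group, including the trivial one. If $a<\infty$, there are a finite group and a value of $L$ for which $\CG_n^{\rm inv}\asymp n^{-1/d}$, while both $\CG_n^{\rm aug}$ and the gap without symmetry have order $\eps_f(n)$.
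\end{corollary}

\subsection{A non-asymptotic bound and the KL divergence}

The upper bounds follow from an estimate that does not need Assumption~\ref{ass:dim}. It is a Dudley-type sum in which each covering number is multiplied by the largest weight available at its scale.

\begin{theorem}\label{thm:upper}
Put $\delta_j=2^{-j}L\Delta$ and $B_j=n^{-1}\psi(\min\{h,a\}-\delta_j)\,\CN(\CY,\delta_j/L)$. For all $Q\in\CP_\Sigma(\CX)$, $n\ge1$ and $J\ge1$,
\[
\E\sup_{P\in\CP(\CX)}|D(P\|S^\Sigma Q_n)-D(P\|Q)|\le5\delta_J+5\sum_{j=1}^J\delta_j\big(2\sqrt{B_j}+B_j\big).
\]
If the supremum is restricted to invariant $P$, the bound holds with $L\Delta$ in place of $h$.
\end{theorem}

\begin{corollary}[KL divergence]\label{cor:KL}
Let $f(x)=x\log x-x+1$ and suppose that Assumption~\ref{ass:dim} holds. Let $n(L)$ be the least $n$ with $\CR_{n,n}\le1/10$. Then
\[
\log n(L)=L\Delta+O(\log L)\qquad\text{as }L\to\infty .
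\]
\end{corollary}

For instance, coordinate sign changes halve the diameter of $[-1,1]^d$. For $d\ge3$ they replace the sample complexity by its square root, up to powers of $L$.

\section{Conclusion and future work}\label{sec:conclusion}

Symmetry affects the worst-case estimation of a Lipschitz-regularized $f$-divergence through the dimension, the volume and the diameter of the orbit space. When $f$ has finite slope at infinity, the diameter decides between two rates. This lets a finite group change the exponent, and it separates invariant discriminators from data augmentation.

We have not determined the rates at the critical values $L\Delta=a$ and $h=a$, or for $d\le2$. In those cases we only have the upper bound of Theorem~\ref{thm:upper}. A logarithmic gap also remains for estimating a single value. It would be useful to know whether the hard pairs constructed below arise along the training trajectories of GANs.

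\section{Proofs}\label{sec:proofs}

Replacing $\rho$ by $L\rho$, we assume $L=1$ until Section~\ref{sec:cor}. This changes $A$ by a factor depending on $L$ and $d$. Put $M=\diam\CX$.

By \eqref{eq:quotient}, statements about invariant $P$ and $Q$ are statements about the trivial group acting on $\CY$. For that action $h=\Delta$ and the two gaps coincide. Thus Theorem~\ref{thm:inv}(3) is a case of Theorem~\ref{thm:aug}, and the last sentence of Theorem~\ref{thm:upper} follows from its first part. For the trivial group, our constants depend on the space only through $d$, $A$ and an upper bound for its diameter. Terms $O(\cdot)$ and $o(\cdot)$ may depend on all fixed data.

We note that the first supremum in \eqref{eq:def} may be restricted to
\begin{equation}\label{eq:bounded}
\|\gamma\|_\infty\le M .
\end{equation}
Indeed, shifting $\gamma$ by $s$ changes the objective at the rate $1-Q\psi(\gamma+s)$. So a positive $\gamma$ can be lowered, and a negative $\gamma$ raised, until $\min\gamma\le0\le\max\gamma$.

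\subsection{Upper bounds}

Let $Z$ be a compact metric space, $\delta_j=2^{-j}\diam Z$ and $J\ge0$. Choose minimal $\delta_j$-covers $T_j$. Let $\pi_J(z)$ be a nearest point of $T_J$ to $z$, and let $\pi_{j-1}(z)$ be a nearest point of $T_{j-1}$ to $\pi_j(z)$, with ties broken in a fixed order. Then $\pi_0$ is constant, and
\begin{equation}\label{eq:nets}
\rho(z,\pi_jz)\le2\delta_j,\qquad\rho(\pi_jz,\pi_{j-1}z)\le2\delta_j .
\end{equation}
We call the fibers of $\pi_j$ the $j$-cells. There are at most $\CN(Z,\delta_j)$ of them, and $\pi_{j-1}$ is constant on each.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $Z=\CY$. For invariant $Q,Q'$, put
\[
H_j^2=\sum_{j\text{-cells }S}\big(\sqrt{Q'(S)}-\sqrt{Q(S)}\big)^2,\qquad W_j=\psi(\min\{h,a\}-\delta_j).
\]
We claim that every $\gamma\in\Lip_1(\CX)$ satisfies
\begin{equation}\label{eq:stab}
\Lambda_{Q'}(\gamma)-\Lambda_Q(\gamma)\le5\delta_J+5\sum_{j=1}^J\delta_j\big(2\sqrt{W_j}H_j+W_jH_j^2\big).
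\end{equation}

\emph{Normalization.} The left side does not change when a constant is added to $\gamma$. The convex function $\nu\mapsto\nu+Q\phi(\gamma-\nu)$, defined for $\nu>\max\gamma-a$, has derivative $1-Q\psi(\gamma-\nu)$. The set where this derivative is nonnegative has a finite infimum, and we shift $\gamma$ to make that infimum $0$. Then $\gamma\le a$, and for all $s>0$,
\begin{equation}\label{eq:normal}
Q\psi(\gamma-s)\le1,\qquad \Lambda_Q(\gamma)=\lim_{s'\downarrow0}Q\phi(\gamma-s')\ge Q\phi(\gamma-s).
\end{equation}
For any $x$, the Lipschitz property gives $Q\psi(\gamma(x)-s-\rho(x,\cdot))\le1$. Since $Q$ is a mixture of orbit measures, the same inequality holds for some $\mu_y$. Hence $\gamma(x)-s\le h$, and so $\gamma\le\min\{h,a\}$.

\emph{Chaining from below.} For $s>0$ let $\Phi(y,s)=\mu_y\phi(\gamma-s)$ and $\Psi(y,s)=\mu_y\psi(\gamma-s)$. If $\rho(y,y')\le u$, choose $x\in y$ and $x'\in y'$ within distance $u$. Then $\gamma(\sigma x')-u\le\gamma(\sigma x)$ for all $\sigma$. As $\phi$ and $\psi$ are nondecreasing,
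\begin{equation}\label{eq:mono}
\Phi(y',s+u)\le\Phi(y,s),\qquad\Psi(y',s+u)\le\Psi(y,s).
\end{equation}
Define $g_j(y)=\Phi(\pi_jy,3\delta_j)$ and $r_j(y)=\Psi(\pi_jy,3\delta_j)$. By \eqref{eq:nets} and \eqref{eq:mono}, we have $\Phi(y,5\delta_J)\le g_J(y)\le\Phi(y,\delta_J)$. Taking $\nu=5\delta_J$ in $\Lambda_{Q'}$ and using \eqref{eq:normal}, we get
\begin{equation}\label{eq:tele}
\Lambda_{Q'}(\gamma)-\Lambda_Q(\gamma)\le5\delta_J+(Q'-Q)g_J=5\delta_J+\sum_{j=1}^J(Q'-Q)(g_j-g_{j-1}).
\end{equation}
In the same way, $\Phi(\pi_jy,8\delta_j)\le g_{j-1}(y)\le g_j(y)$. By convexity of $\phi$,
\[
0\le g_j-g_{j-1}\le5\delta_jr_j,
\]
and these functions are constant on $j$-cells. Moreover $r_j\le W_j$, and $r_j(y)\le\Psi(y,\delta_j)$ gives $Qr_j\le1$. Hence $Qr_j^2\le W_j$. The inequality $|p-q|\le2\sqrt q\,|\sqrt p-\sqrt q|+(\sqrt p-\sqrt q)^2$ and Cauchy--Schwarz now give
\[
\sum_{j\text{-cells }S}r_j(S)\,|Q'(S)-Q(S)|\le2\sqrt{W_j}H_j+W_jH_j^2 .
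\]
With \eqref{eq:tele}, this proves \eqref{eq:stab}.

The right side of \eqref{eq:stab} is symmetric in $Q,Q'$ and independent of $\gamma$. By \eqref{eq:def}, it bounds $\sup_P|D(P\|Q')-D(P\|Q)|$. Finally take $Q'=S^\Sigma Q_n$. Since $(\sqrt p-\sqrt q)^2\le(p-q)^2/q$ and null cells receive no samples, $\E H_j^2\le\CN(\CY,\delta_j)/n$. Taking expectations completes the proof.
\end{proof}

For a signed measure $\xi$ on $Z$, put $\|\xi\|_*=\sup\{|\xi\gamma|:\gamma\in\Lip_1(Z),\ \|\gamma\|_\infty\le\diam Z\}$.

\begin{lemma}\label{lem:chain}
Let $\xi$ be a random signed measure with $\E|\xi|(Z)\le\tau$ and $\sum_S\E\,\xi(S)^2\le s^2$ for every finite Borel partition of $Z$. Then
\[
\E\|\xi\|_*\le2\delta_J\tau+2s\sum_{j=0}^J\delta_j\sqrt{\CN(Z,\delta_j)}.
\]
If $\limsup_{\delta\to0}\delta^d\CN(Z,\delta)\le V$ with $V>0$ and $d>2$, then, uniformly in $0<\ell\le\diam Z$,
\[
\E\|\xi\|_*\le4\ell\tau+C_d\,s\sqrt V\,\ell^{1-d/2}+O(s).
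\]
\end{lemma}

\begin{proof}
Write $\gamma=\gamma\circ\pi_0+\sum_{j=1}^J(\gamma\circ\pi_j-\gamma\circ\pi_{j-1})+(\gamma-\gamma\circ\pi_J)$. The last term is bounded by $2\delta_J$. The term of index $j\ge0$ is bounded by $2\delta_j$ and is constant on $j$-cells, and $\sum_S\E|\xi(S)|\le s\sqrt{\CN(Z,\delta_j)}$. This gives the first bound. For the second, take the largest $J$ with $\delta_J\ge\ell$. We have $\CN(Z,\delta_j)\le2V\delta_j^{-d}$ for all but finitely many $j$, and the exceptions contribute $O(s)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:inv} and \ref{thm:aug}]
Write $\eps=\eps(n/v)$, and apply Theorem~\ref{thm:upper} with the largest $J$ such that $\delta_J\ge\eps$. If $h<a$, then $W_j\le\psi(h)\le C=Cn\eps^d/v$. If $h>a$, then $W_j\le\psi(a-\eps)=n\eps^d/v$ for $j\le J$. In both cases $B_j\le C(\eps/\delta_j)^d$ for $j_0\le j\le J$, where $j_0$ does not depend on $n$. Since $d>2$, these terms sum to at most $C\eps$. The terms with $j<j_0$ contribute $O(n^{-1/2})=o(\eps)$. This bounds both gaps.

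For the plug-in estimator, work on $\CY$. By \eqref{eq:bounded}, replacing $P$ by $P_m$ changes the divergence by at most $\|P_m-P\|_*$. Lemma~\ref{lem:chain} with $\tau=2$, $s=m^{-1/2}$ and $\ell=(v/m)^{1/d}$ bounds its expectation by $C(v/m)^{1/d}$.
\end{proof}

\subsection{A family of hard distributions}

Let $\tilde n$ be $n$ or $n\log n$, with $n$ large. There are two versions of the construction.

The \emph{flat version} is available in either phase. Put $\eps=\eps_0(\tilde n/v)$, $b=1$, $t_0=0$ and $\gamma_0\equiv0$, and let $x_*$ be any point.

The \emph{steep version} requires $h>a$. Put $\eps=\eps_f(\tilde n/v)$ and $b=\min\{1,(h-a)/3\}$. By \eqref{eq:h}, there are a point $x_*$ and an orbit measure $\mu_0$ with $\mu_0\psi(a+2b-\rho(x_*,\cdot))\le1$. Since this integral is finite, the orbit lies at distance at least $2b$ from $x_*$. Set
\[
t_0=a-\eps,\qquad\gamma_0(x)=t_0-(\rho(x,x_*)-b)_+ .
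\]
The function $\psi$ is strictly increasing on $(f'(0+),a)$ and infinite at $a$. By compactness there is $\kappa\in(0,1)$, depending only on $f,b,M$, with $\psi(t-b)\le\kappa\psi(t)$ for $t\in[-M,a]$. As $\gamma_0\le a+b-\rho(x_*,\cdot)$, we obtain $R_0:=\mu_0\psi(\gamma_0)\le\kappa$.

In both versions, put $r=\psi(\gamma_0)$ and $R=\psi(t_0)=\tilde n\eps^d/v$. Let $\delta=c_1\eps$, where the constant $c_1\in(0,1]$ is chosen below. Let $c_0=(b/4)^d/(2A)$ and $N=\lfloor c_0v\delta^{-d}\rfloor$. By Assumption~\ref{ass:dim}, there are $x_1,\dots,x_N\in B(x_*,b/4)$ whose orbits are more than $\delta$ apart. Since $d>2$,
\begin{equation}\label{eq:N}
NR=(1+o(1))\,c_0c_1^{-d}\,\tilde n,\qquad N^{-1/2}=o(\delta).
\end{equation}

Let $\mu_i$ be the orbit measure of $x_i$, and let $F_i=\Sigma x_i\cap B(x_i,b/4)$. Then $\mu_i(F_i)\ge1/k$ with $k=\CN(\CX,b/8)$. Indeed, some ball of radius $b/8$ has $\mu_i$-mass at least $1/k$, and it lies in a ball of radius $b/4$ centered on the orbit. For the trivial group we take $k=1$. Since $r\le R$ with equality on $F_i$, the number $R_i=\mu_ir$ lies in $[R/k,R]$. Also $R_i\ge1$ for large $n$, because either $r\equiv1$ or $R\to\infty$.

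Define
\[
q_i=\frac\theta{NR_i}\quad(1\le i\le N),\qquad q_0=1-\sum_{i=1}^Nq_i .
\]
In the flat version, take $\theta=\theta_0=1$, so that $q_0=0$ and $\mu_0$ is not needed. In the steep version, take $\theta=(1-R_0)/(1-\iota R_0)$ with $\iota=N^{-1}\sum_{i\ge1}R_i^{-1}\le1$. Then $\theta_0:=1-\kappa\le\theta\le1$ and $q_0R_0+\theta=1$. For $u\in[0,\infty)^N$, put
\[
\widetilde Q^u=q_0\mu_0+\sum_{i=1}^Nq_iu_i\mu_i .
\]
Let $Q^u$ and $P^u$ be the normalizations of $\widetilde Q^u$ and $r\widetilde Q^u$ to probability measures, with a fixed invariant choice if the mass is zero. Every $Q^u$ is invariant. For $u=\one=(1,\dots,1)$, no normalization is needed. The inequality $\phi(\gamma)\ge r\gamma-f(r)$, which is an equality for $\gamma=\gamma_0$, shows that
\[
D_0:=D(P^\one\|Q^\one)=P^\one\gamma_0-Q^\one\phi(\gamma_0)=Q^\one f(r).
\]

For $I\subset\{1,\dots,N\}$, let $F_I=\bigcup_{i\in I}F_i$ and
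\[
\gamma_I=\max\{\gamma_0,\ t_0+\delta/2-\rho(\cdot,F_I)\},
\]
with $\gamma_\emptyset=\gamma_0$. This function is $1$-Lipschitz and less than $a$. It satisfies
\begin{equation}\label{eq:bump}
\gamma_I\ge\gamma_0+\tfrac\delta2\,1_{F_I},\qquad\gamma_I=\gamma_0\ \text{ on the support of }\mu_j\text{ for }j\in\{0,\dots,N\}\setminus I .
\end{equation}
For the second property, note that a point $z$ of such an orbit has $\rho(z,F_I)\ge\delta/2$. It also has $\rho(z,F_I)\ge\rho(z,x_*)-b/2\ge\rho(z,x_*)-b+\delta/2$.

Finally, put $\xi^u=r(\widetilde Q^u-Q^\one)=\frac\theta N\sum_i(u_i-1)\eta_i$, where $\eta_i=r\mu_i/R_i$ is a probability measure. We use $O_p$ and $o_p$ for bounds in probability as $n\to\infty$.

\begin{lemma}\label{lem:values}
Let $u$ and $w$ be nonnegative random vectors, possibly dependent on each other. Suppose that each has i.i.d.\ coordinates with mean $1$ and second moment at most $25$. Then
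\[
\frac{\theta\delta}{2kN}\sum_{i:\,w_i=0}u_i-o_p(\delta)\ \le\ D(P^u\|Q^w)-D_0\ \le\ \|\xi^u-\xi^w\|_*+o_p(\delta).
\]
\end{lemma}

\begin{proof}
If $|g|\le C(1+r)$, then $Q^\one|g|\le2C$ and $q_i\mu_i|g|\le2C/N$ for $i\ge1$. By Chebyshev's inequality and \eqref{eq:N},
\[
\widetilde Q^ug=Q^\one g+O_p(N^{-1/2})=Q^\one g+o_p(\delta),
\]
and likewise for $w$. Since $\gamma_0$ is uniformly bounded, \eqref{eq:growth} lets us apply this to $g=1,\ r,\ r\gamma_0,\ \phi(\gamma_0)$ and $f(r)$. In particular, all normalizing constants are $1+o_p(\delta)$.

For the lower bound, test with $\gamma_I$, where $I=\{i:w_i=0\}$. By \eqref{eq:bump},
\[
D(P^u\|Q^w)\ge P^u\gamma_0-Q^w\phi(\gamma_0)+\tfrac\delta2P^u(F_I).
\]
The first two terms sum to $D_0+o_p(\delta)$, and $(r\widetilde Q^u)(F_i)=q_iu_iR\mu_i(F_i)\ge\theta u_i/(kN)$.

For the upper bound, $\phi(\gamma)\ge r\gamma-f(r)$ and \eqref{eq:bounded} give
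\[
D(P^u\|Q^w)\le\|P^u-rQ^w\|_*+Q^wf(r).
\]
Here $Q^wf(r)=D_0+o_p(\delta)$, and $P^u-rQ^w$ differs from $\xi^u-\xi^w$ by $o_p(\delta)$ in total variation.
\end{proof}

\textit{Poissonization.} Let $u$ be as in Lemma~\ref{lem:values}. Given $u$, let $Z_0,\dots,Z_N$ be independent Poisson variables with means $\lambda_iu_i$, where $\lambda_i=4nq_i$ and $u_0=1$. Draw $Z_i$ points from each $\mu_i$ and order them randomly. This produces an i.i.d.\ sample from $Q^u$ whose size is Poisson with mean $4n\widetilde Q^u(\CX)$. That size is at least $n$ with probability $1-o(1)$. So any estimator based on $n$ samples can be simulated from the counts, outside an event of probability $o(1)$. By \eqref{eq:N}, for any prescribed $\lambda>0$ we can choose $c_1$ so that
\begin{equation}\label{eq:lambda}
\lambda_i\le\frac{4nk}{NR}\le\lambda\,\frac n{\tilde n}\qquad(1\le i\le N).
\end{equation}

\subsection{Lower bounds for the gaps and the plug-in estimator}

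Unless stated otherwise, we use the flat version when $h<a$ and the steep version when $h>a$. In this subsection, $\tilde n=n$ and $\lambda=1/8$.

\begin{proof}[Proof of the lower bounds for $\CG_n^{\rm aug}$ and $\CG_n^{\rm inv}$]
Let the $u_i$ be independent and uniform on $\{0,2\}$. Given the counts, draw $w$ from the posterior law of $u$, independently of $u$ and of the estimator. The pairs $(u_i,w_i)$ are independent, and
\[
\Pr(u_i=2,\ w_i=0)=\frac1{2(1+e^{2\lambda_i})}>\frac15 .
\]
Apply Lemma~\ref{lem:values} to $(u,w)$ and to $(u,u)$. With probability $1-o(1)$,
\[
D(P^u\|Q^w)-D(P^u\|Q^u)\ge\frac{\theta_0\delta}{6k}.
\]
For an estimator built from the counts, put $e(u)=\sup_P|\widehat D(P)-D(P\|Q^u)|$. On this event, $e(u)+e(w)\ge\theta_0\delta/(6k)$. Since $e(u)$ and $e(w)$ have the same law, $e(u)\ge\theta_0\delta/(12k)$ with probability at least $1/2-o(1)$. As $\delta=c_1\eps(n/v)$, the bound follows.
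\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:inv}(1)]
Work on $\CY$ with the trivial group, so that $F_i=\{x_i\}$. Sample from $P^\one$ and $Q^\one$, and let $I$ index the points $x_i$ missed by $Q_n$. Each $i$ belongs to $I$ with probability at least $1-nq_i\ge31/32$. By \eqref{eq:bump} and the independence of the two samples,
\[
\E D(P_m\|Q_n)\ge\E\big[P_m\gamma_0-Q_n\phi(\gamma_0)+\tfrac\delta2P_m(F_I)\big]\ge D_0+\theta_0\delta/4 .
\]
This gives the term $\eps(n/v)$.

For the other term, use the flat version with $m$ in place of $n$. Then $P^\one=Q^\one$ is uniform on $N\ge32m$ points, and $D_0=0$. Let $I$ index the points seen by $P_m$. Testing with $\gamma_I$ gives $\E D(P_m\|Q_n)\ge\delta/2-\phi(\delta/2)/32\ge\delta/4$, since $\phi(s)=s+o(s)$ as $s\to0$. Here $\delta=c_1(v/m)^{1/d}$.
\end{proof}

\subsection{Lower bounds for a single value}

We need two priors with many common moments. One leaves half of the orbits empty, and the other is concentrated near $1$.

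\begin{lemma}\label{lem:moments}
For $T\ge64$ and every integer $K\ge2$, there are random variables $U,U'\in[0,TK^2]$ with the same first $K$ moments such that
\[
\E U=1,\qquad\E U^2\le25,\qquad\Pr(U=0)\ge\tfrac12,\qquad\E|U'-1|\le384/T .
\]
\end{lemma}

\begin{proof}
Let $p$ be the Chebyshev polynomial of degree $K$ evaluated at $1-2z/(TK^2)$. Its zeros are $z_j=TK^2\sin^2(\vartheta_j/2)$, where $\vartheta_j=(2j-1)\pi/(2K)$ and $1\le j\le K$. They satisfy
\[
z_j\ge\frac{Tj^2}4,\qquad|p'(z_j)|=\frac2{TK\sin\vartheta_j}\ge\frac1{2Tj}.
\]
Put $z_0=T/8$. Since $p(0)=1$ and $|p'|\le2/T$ on $[0,TK^2]$, we have $3/4\le p\le1$ on $[0,z_0]$.

The polynomial $\omega(z)=(z-1)(z-2)(1-z/z_0)p(z)$ has $K+3$ simple zeros. Give each zero $z$ the weight $c(z)=1/\omega'(z)$. By Lagrange interpolation, $\sum_zc(z)z^l=0$ for $0\le l\le K+1$. We have $c(1)\le-1$, $c(2)>0$ and $z_0|c(z_0)|\le3$. For $j\ge1$,
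\[
|\omega'(z_j)|\ge\frac{z_j^2}2\cdot\frac{4z_j}T\cdot\frac1{2Tj},\qquad\text{so}\qquad z_j|c(z_j)|\le\frac{16}{j^3}.
\]
Hence $\sum_{j\ge0}z_j|c(z_j)|\le24$ and $\sum_{j\ge0}|c(z_j)|\le192/T$.

The positive and negative parts of $c$ have the same mass, which is at least $1$. Normalize them to probability measures $\nu$ and $\nu'$. These have the same first $K+1$ moments, and $\nu$ is supported in $[2,TK^2]$. Moreover $\nu'(\{1\})\ge1-192/T$, and the mean of $\nu'$ is at most $25$. Let $U$ have law $z^{-1}\nu(dz)$ on $[1,\infty)$, with the remaining mass at $0$, and define $U'$ from $\nu'$ in the same way. Then $\E U^l=\int z^{l-1}d\nu$ for $l\ge1$, and similarly for $U'$. The claims follow, the last one from $\E|U'-1|=2\Pr(U'=0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inv}(2) and of the last statement of Theorem~\ref{thm:aug}]
Let $\Sigma$ be finite; for Theorem~\ref{thm:inv} it is the trivial group on $\CY$. Take $\tilde n=n\log n$, $K=\lceil\log n\rceil$ and $P=P^\one$. We may reveal $P$ to the estimator. Let $Q=Q^w$, where the coordinates of $w$ are independent copies of either $U$ or $U'$. Put $\zeta=\theta_0\delta/k$.

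\emph{Separation of the values.} Under the prior $U$, Lemma~\ref{lem:values} gives $D(P\|Q^w)\ge D_0+\zeta/5$ with probability $1-o(1)$.

Under the prior $U'$, the measure $\xi^w$ satisfies the hypotheses of Lemma~\ref{lem:chain} on $\CX$ with $\tau=384/T$, $s^2=25/N$ and $V=|\Sigma|Av$. Take $\ell=H\delta$ for a constant $H$. Since $v/N\le2\delta^d/c_0$,
\[
\E\|\xi^w\|_*\le C\delta\,(H/T+H^{1-d/2})+o(\delta),
\]
where $C$ does not depend on $c_1$, $H$ or $T$. Choose $H$, and then $T$, so that this is at most $\zeta/200$ for large $n$. Markov's inequality and Lemma~\ref{lem:values} give $D(P\|Q^w)\le D_0+\zeta/10$ with probability at least $9/10-o(1)$.

\emph{Indistinguishability.} Now choose $c_1$ so that \eqref{eq:lambda} holds with $\lambda=1/(4e^3T)$. Then $\lambda_iU$ and $\lambda_iU'$ lie in $[0,K/(2e^3)]$ and have the same first $K$ moments. Use the expansion
\[
e^{-x}\frac{x^z}{z!}=\sum_{l\ge z}(-1)^{l-z}\binom lz\frac{x^l}{l!}
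\]
and sum over $z$. It shows that the two laws of $Z_i$ are at $\ell^1$ distance at most
\[
\sum_{l>K}\frac{(K/e^3)^l}{l!}\le\sum_{l>K}e^{-2l}\le n^{-2}.
\]
Under each prior the counts are independent, and the law of $Z_0$ is the same. Since $N=O(n\log n)$, the two joint laws are at total variation distance $o(1)$.

Comparing an estimator with $D_0+3\zeta/20$ gives a test between the two priors, whose error probabilities must sum to at least $1-o(1)$. Under one of the priors, the estimation error is therefore at least $\zeta/20$ with probability at least $9/20-o(1)>1/3$. This proves the bound $c\,\eps(n\log n/v)$.

\emph{The term in $m$.} On $\CY$, use the flat version with $m$ in place of $n$. Let $Q=Q^\one$ be known, and let $P=P^u=Q^u$, with the same two priors on $u$. Here $D_0=0$ and $\zeta=\delta$. The upper bound under $U'$ and the indistinguishability argument are unchanged. Under $U$, the set $I=\{i:u_i>0\}$ has at most $0.55N$ elements with probability $1-o(1)$. Testing with $\gamma_I$ then gives $D(P^u\|Q)\ge\delta/2-0.55\,\phi(\delta/2)\ge\delta/5$. Hence $\CR_{m,n}\gtrsim(v/(m\log m))^{1/d}$.
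\end{proof}

\subsection{The corollaries}\label{sec:cor}

We return to general $L$.

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
If $a=\infty$, then $L\Delta\le h<a$, and Theorems~\ref{thm:inv} and \ref{thm:aug} give the fast rate. If $a<\infty$, let $\Sigma$ consist of the translations by $(\frac13\mathbb Z/\mathbb Z)^d$, so that $\Delta=\sqrt d/6$. Take $x=(\frac16,\dots,\frac16)$ and $x'=0$. All the distances $\rho(x,\sigma x')$ are at least $\Delta$, and some are larger. Thus $F(a)<1$ at $L=a/\Delta$, and by continuity also for slightly smaller $L$. For such $L$, \eqref{eq:F} gives $L\Delta<a<h\le L\diam\CX$, and the two theorems apply.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:KL}]
Here $\psi(t)=e^t$ and $\Lambda_Q(\gamma)=\log Qe^\gamma$. Work on $\CY$ with the metric $L\rho$, and choose $J$ with $\delta_J\in(1/400,1/200]$. For $j\le J$, the covering numbers are $O(L^d)$, so $B_j=O(L^de^{L\Delta}/n)$. Also $\sum_j\delta_j=O(L)$. By Theorem~\ref{thm:upper} and the first bound of Lemma~\ref{lem:chain}, the plug-in error is at most $1/10$ once $n\ge CL^{d+2}e^{L\Delta}$, for a constant $C$ independent of $L$.

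The lower bound is a two-point argument, as in \cite{MS}. Take orbits $y,y'$ with $\rho(y,y')=\Delta$, and let $P=\mu_y$ and $Q=q\mu_y+(1-q)\mu_{y'}$. Then
\[
D(P\|Q)=-\log\big(q+(1-q)e^{-L\Delta}\big).
\]
The values at $q=0$ and $q=3e^{-L\Delta}$ differ by at least $\log3>1$. The laws of the two samples are at total variation distance at most $3ne^{-L\Delta}$. Hence $\CR_{n,n}\ge1/4$ whenever $n\le e^{L\Delta}/6$.
\end{proof}

\end{document}
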